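# Sample autocovariances of mixed moving averages: Limit laws, exact criteria and inference for periodic trawl processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the joint asymptotic law, on the $\sqrt n$ scale, of the sample mean and sample autocovariances of every square-integrable mixed moving average process. Their characteristic function is approximated by an explicit infinitely divisible one, with no further condition on the moments, the memory or the kernel. This gives necessary and sufficient conditions for the asymptotic normality of each linear combination of sample autocovariances or autocorrelations. Examples show that a sample autocorrelation can have a non-Gaussian $\sqrt n$-limit, or a Gaussian limit whose variance is not given by Bartlett's formula. For periodic trawl processes, we reduce the criterion to Fourier conditions which involve the arithmetic of the period, and we derive the limit laws under long memory.

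*MSC2020 subject classifications:* Primary 60F05, 62M10; secondary 60E07, 60G10, 60G57.

## 1 Introduction

Models for seasonal data, such as electricity prices, are often fitted by matching sample autocorrelations, and the estimation error is then assessed by a central limit theorem. These data tend to have spikes and slowly decaying correlations, and both features can violate the assumptions of the available theorems.

Much is known for discrete-time linear processes. Given four moments, Hannan (1976) showed that square integrability of the spectral density is necessary and sufficient for the central limit theorem for sample autocovariances. Anderson and Walker (1964) and Hannan and Heyde (1972) treated sample autocorrelations under two moments and decay conditions on the coefficients. Giraitis and Surgailis (1990) studied Toeplitz forms. Long-memory limits appear in Hosking (1996) and Horváth and Kokoszka (2008).

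For sampled Lévy-driven moving averages, Cohen and Lindner (2013) proved asymptotic normality and found a correction to Bartlett's formula. Nielsen and Pedersen (2019) extended this to quadratic forms, and Spangenberg (2015) obtained non-central limits. For mixed moving average processes (MMAPs), Curato and Stelzer (2019) used weak dependence and more than four moments. Partial sums under long memory have been studied for trawl processes by Doukhan et al. (2019) and Pakkanen et al. (2021), and for MMAPs with non-negative causal kernels by Grahovac and Mikić (2026).

Our starting point is the central limit theorem of Veraart (2023, Section 4.2) for the sample autocovariances and autocorrelations of an MMAP. It assumes a finite fourth moment and several absolute summability conditions on the kernel. When the mean is estimated, those conditions exclude long memory. The same article introduces the periodic trawl processes considered here, finds long memory in electricity prices, and leaves the corresponding asymptotic theory open.

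### 1.1 Outline and main contributions

Section 2 fixes the setting. Section 3 contains the main result, Theorem 1, which assumes only a finite variance and covers Gaussian limits, non-Gaussian limits and divergence in one formula. Theorem 2 deduces an exact criterion for each linear combination of sample autocovariances, with coefficients of any sign. This matters because autocorrelations can be asymptotically normal when the sample variance is not. Proposition 1 shows that their behaviour cannot be read off from the classical variance formula. Section 4 treats periodic trawl processes with arbitrary power-law memory, and Section 5 concludes. All proofs are in the Appendix.

The proof of Theorem 1 uses approximation by finitely dependent sequences, as in Cohen and Lindner (2013), and the symmetrisation inequality of Götze (1979). Its key step, Lemma 3, is an asymptotic independence statement which is uniform over all single integrals. Related results for Poisson functionals with Gaussian and Poisson limits are due to Bourguin and Peccati (2014).

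## 2 Mixed moving averages and their sample moments

### 2.1 Background

Let $L$ be a homogeneous Lévy basis on $\mathbb R^2$ whose seed $L'$ has Gaussian variance $a$ and Lévy measure $\ell$; see Rajput and Rosiński (1989). Its jumps form a Poisson random measure $\mathcal N$ with intensity $\nu(dy,dx,ds)=\ell(dy)\,dx\,ds$. Put
$$\kappa_2=a+\int y^2\ell(dy),\qquad \kappa_4=\int y^4\ell(dy)\in[0,\infty].$$
The following is our only standing assumption.

**Assumption 1.** We have $\mathbb EL'=0$, $0<\kappa_2<\infty$ and $0\ne f\in L^2(\mathbb R^2)$.

We observe the MMAP
$$Y_t=\mu+\int_{\mathbb R^2}f(x,t-s)\,L(dx,ds)$$
at integer times. Other grid widths reduce to this case by a time change. If $f\in L^1$, a non-zero mean of $L'$ can be absorbed into $\mu$. Write $X_j=Y_j-\mu$ and $f_j(x,s)=f(x,j-s)$. The sequence $(X_j)$ is ergodic, being a factor of the i.i.d. restrictions of $L$ to unit time strips.

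Throughout, $\|\cdot\|$ is the $L^2$ norm, and $d\lambda$ is Lebesgue measure on $(-\pi,\pi]$ normalised to mass one. Let $\mathbb H=L^2(\mathbb R\times[0,1);\mathbb C)$ and define $F\in L^2(d\lambda;\mathbb H)$ by $F(\lambda)(x,u)=\sum_jf(x,u+j)e^{-ij\lambda}$. The autocovariances are
$$\gamma(j)=\kappa_2\langle f_0,f_j\rangle=\int e^{ij\lambda}\varphi(\lambda)\,d\lambda,\qquad \varphi(\lambda)=\kappa_2\|F(\lambda)\|_{\mathbb H}^2 .$$

### 2.2 Contrasts of sample autocovariances

Let $\bar Y_n$ be the sample mean and set
$$\hat\gamma_n(h)=\frac1n\sum_{j=1}^{n-h}(Y_j-\bar Y_n)(Y_{j+h}-\bar Y_n),\qquad \hat\gamma_n^*(h)=\frac1n\sum_{j=1}^nX_jX_{j+h}.$$
For $b=(b_0,\dots,b_m)\in\mathbb R^{m+1}$, we study the *contrast*
$$S_n(b)=\sqrt n\sum_{h=0}^mb_h\big(\hat\gamma_n(h)-\gamma(h)\big),$$
and its analogue $S_n^*(b)$ based on $\hat\gamma_n^*$. Put $\rho=\gamma/\gamma(0)$ and $\hat\rho_n=\hat\gamma_n/\hat\gamma_n(0)$. If $b_0=-\sum_{h\ge1}b_h\rho(h)$, then
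$$\sqrt n\sum_{h=1}^mb_h\big(\hat\rho_n(h)-\rho(h)\big)=\frac{S_n(b)}{\hat\gamma_n(0)}.\tag{1}$$
Since $\hat\gamma_n(0)\to\gamma(0)$ almost surely, results on contrasts cover sample autocorrelations.

Let $\beta(\lambda)=\sum_hb_h\cos(h\lambda)$ and $\gamma_b(j)=\frac12\sum_hb_h(\gamma(j+h)+\gamma(j-h))$, and define
$$\sigma_b^2=2\sum_{j\in\mathbb Z}\gamma_b(j)^2=2\int\beta^2\varphi^2\,d\lambda\in[0,\infty].$$
With the integrable function $\eta(x,t)=\sum_hb_hf(x,t)f(x,t+h)$, put
$$B_n=\sum_{j=1}^nf_j,\qquad D_n(x,s)=\sum_{j=1}^n\eta(x,j-s),\qquad G_b(x,u)=\sum_{j\in\mathbb Z}\eta(x,u+j),$$
where $u\in[0,1)$. Write $G_0(x,u)=\sum_jf(x,u+j)^2$. For $k\in\mathbb Z$, let $D_n^\circ(x,k-u)=G_b(x,u)\mathbb I\{1\le k\le n\}$. Finally, with $0\cdot\infty=0$, let
$$v(b)=\sigma_b^2+\kappa_4\|G_b\|^2 .$$
Under the assumptions of Veraart (2023), $v(b)$ is the asymptotic variance obtained there.

## 3 Asymptotic theory for MMAPs

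### 3.1 The joint law of the sample mean and sample autocovariances

Write $\mathcal E(z)=e^{iz}-1-iz$.

**Theorem 1.** *Under Assumption 1, for all $\theta\in\mathbb R$ and $b\in\mathbb R^{m+1}$, as $n\to\infty$,*
$$\mathbb E\,e^{i\theta\sqrt n(\bar Y_n-\mu)+iS_n(b)}=\exp\left\{-\frac{\sigma_b^2}2-\frac{a\theta^2\|B_n\|^2}{2n}+\int\mathcal E\Big(\frac{\theta yB_n+y^2D_n}{\sqrt n}\Big)d\nu\right\}+o(1),\tag{2}$$
*where the exponential is read as zero if $\sigma_b=\infty$. The same holds for $S_n^*(b)$.*

The term $\sigma_b^2$ comes from the Gaussian part of the noise and from pairs of distinct jumps. The integral describes the contributions of single jumps, and it need not converge as $n\to\infty$.

### 3.2 Necessary and sufficient conditions for asymptotic normality

Let $\Pi_n$ be the image of $\nu$ under $y^2D_n(x,s)/\sqrt n$, restricted to $\mathbb R\setminus\{0\}$.

**Theorem 2.** *Under Assumption 1, the following hold for $S_n(b)$, and likewise for $S_n^*(b)$.*

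1. *For $t\ne0$, $\limsup_n|\mathbb Ee^{itS_n(b)}|\le e^{-t^2v(b)/2}$. Hence, if $v(b)=\infty$, no subsequence is tight under any centring. Every subsequential limit law is infinitely divisible, with Gaussian variance at least $v(b)$.*

2. *For $V\in[0,\infty)$, we have $S_n(b)\xrightarrow{d}\mathrm N(0,V)$ if and only if $\sigma_b<\infty$ and, for every $\varepsilon>0$,*
$$\Pi_n(|z|>\varepsilon)\to0,\qquad\int_{|z|>1}z\,\Pi_n(dz)\to0,\qquad\int_{|z|\le1}z^2\,\Pi_n(dz)\to V-\sigma_b^2.\tag{3}$$

3. *Suppose that $v(b)<\infty$, and that either $\ell=0$, or $\kappa_4<\infty$ and $\|D_n-D_n^\circ\|^2=o(n)$. Then $S_n(b)\xrightarrow{d}\mathrm N(0,v(b))$.*

If lag zero is included, the criterion for the whole vector is simple.

**Corollary 1.** *The vector $\sqrt n(\hat\gamma_n(h)-\gamma(h))_{h=0}^m$ is asymptotically normal if and only if $\sum_j\gamma(j)^2<\infty$ and $\kappa_4\|G_0\|^2<\infty$. In that case $S_n(b)\xrightarrow{d}\mathrm N(0,v(b))$ for all $b$.*

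Together with (1), this gives all the conclusions of the theorem of Veraart (2023). It does not need that theorem's conditions on $\int|f(x,t)f(x,t+j)|\,dx\,dt$ and on $\sum_j|f(x,u+j)|$.

### 3.3 Examples

For autocorrelations, (3) cannot be replaced by the finiteness of $v(b)$. Take $a=0$ and $\ell=\delta_1$. For $k\ge3$, choose weights $\pi_k>0$ with $\sum k\pi_k<\infty$ and integer gaps $d_k\ge3k$. To each $k$ and each choice of signs $(\epsilon_i,\epsilon_i')_{0\le i<k}$, assign its own $x$-interval of length $4^{-k}\pi_k$. On that interval let $f(x,t)=z_{\lfloor t\rfloor}$, where
$$z_{3i}=z_{3i+1}=\epsilon_i,\qquad z_{d_k+3i}=-z_{d_k+3i+1}=\epsilon_i'\qquad(0\le i<k),$$
and all other $z_j$ vanish. Set $f=0$ elsewhere.

Then $(Y_j)$ is uncorrelated, has moments of all orders, and $\gamma(0)=4\sum k\pi_k$. For $b=(0,1)$ we have $G_b=0$ and $v(b)=\gamma(0)^2$. The variance formula therefore predicts $\sqrt n\hat\rho_n(1)\xrightarrow{d}\mathrm N(0,1)$.

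**Proposition 1.** *Let $b=(0,1)$.*

1. *If $\pi_k=k^{-3}$ and $d_k=3k$, the prediction is correct, although $\|G_0\|=\infty$.*
2. *If $\pi_k=k^{-3}$ and $d_k=k^2$, then $S_n(b)$ converges to the non-Gaussian law with cumulant function*
$$-\tfrac12t^2\gamma(0)^2-2\int_0^\infty(1-\cos tz)\min(z^{-1},z^{-3})\,dz .$$
3. *If $\pi_k=k^{-3}$ and $d_k=k^4$, no subsequence of $S_n(b)$ is tight.*
4. *If $\pi_k=k^{-3}/\log k$ and $d_k=k^4$, then $S_n(b)\xrightarrow{d}\mathrm N(0,\gamma(0)^2+2\log2)$.*

The first three processes have the same marginal law, the same autocovariances at integer lags, and the same functions $G_0$ and $G_b$.

## 4 Inference for periodic trawl processes

A periodic trawl process has the kernel $f(x,t)=p(t)\mathbb I\{t\ge0,\ 0<x<g(t)\}$. In this section we add the following assumption.

**Assumption 2.** The function $p$ is bounded, measurable, $\tau$-periodic and non-zero almost everywhere. The function $g$ is continuous and strictly decreasing on $[0,\infty)$, with $g(t)\sim ct^{-H}$ for some $c>0$ and $H>1$.

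This includes the supGamma function $g(t)=(1+t/\alpha)^{-H}$. Long memory corresponds to $H\le2$. Put $\psi(t)=\sum_hb_hp(t)p(t+h)$, and let $\hat p_k,\hat\psi_k$ be the Fourier coefficients of $p,\psi$ with respect to $e^{2\pi ikt/\tau}$. Let $t_k=1/\operatorname{dist}(k/\tau,\mathbb Z)\in[2,\infty]$.

### 4.1 Asymptotically normal contrasts

**Theorem 3.** *For $b\ne0$, the following are equivalent.*

*(a) $v(b)<\infty$ and $S_n(b)\xrightarrow{d}\mathrm N(0,v(b))$.*

*(b) Some subsequence of $S_n(b)$ is tight after centring.*

*(c) Both of the following hold:*

- *(C1) Either $H>3/2$, or $\beta(2\pi k/\tau)\hat p_k=0$ for all $k\in\mathbb Z$.*
- *(C2) Either $\ell=0$, or $\kappa_4<\infty$ and*
$$\sum_{k\in\mathbb Z}|\hat\psi_k|^2\int_1^{t_k}t^{1-H}dt<\infty.\tag{4}$$

*Moreover, the second alternative in (C1) implies (4).*

Condition (4) is automatic for $H>2$. For $3/2<H\le2$, it depends on the arithmetic of $\tau$.

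**Example 1.** Let $3/2<H\le2$.

- If $\tau=P/Q$ in lowest terms, (4) means that $\hat\psi_k=0$ for all $k\in P\mathbb Z$.
- For almost every $\tau$ we have $t_k=O(k^2)$. If, in addition, $p$ has bounded variation over a period, then $\hat\psi_k=O(1/|k|)$, and (4) is equivalent to $\hat\psi_0=0$.
- For each irrational $\tau$, there is a continuous $p$ for which $\hat\psi_0=0$ does not suffice. Choose positive integers with $k_{j+1}>3k_j$ and $\int_1^{t_{k_j}}t^{1-H}dt\ge16^j$, and let $p(t)=1+2\sum_{j\ge1}4^{-j}\cos(2\pi k_jt/\tau)$. Take $b=(b_0,1)$ with $b_0$ chosen so that $\hat\psi_0=0$. Then $\beta(0)>0$ by the Cauchy–Schwarz inequality, and $\hat\psi_{k_j}\sim2\beta(0)4^{-j}$. Hence (4) fails.

For integer $\tau$, the function $\cos(h\lambda)-\cos((h+\tau)\lambda)$ vanishes at every $2\pi k/\tau$. This gives a seasonal counterpart of the differencing result of Hosking (1996) for linear processes.

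**Corollary 2.** *If $\tau\in\mathbb N$ and $\kappa_4<\infty$, then, for every $H>1$, the differences $\hat\gamma_n(h)-\hat\gamma_n(h+\tau)$, $0\le h\le m$, are jointly asymptotically normal at rate $\sqrt n$.*

**Example 2.** In the setting of Corollary 2, let $g$ be supGamma, with $\alpha$ and $p$ known. Then
$$\frac{\gamma(\tau)-\gamma(2\tau)}{\gamma(0)-\gamma(\tau)}=\frac{\int_\tau^{2\tau}p(u)^2(1+u/\alpha)^{-H}du}{\int_0^\tau p(u)^2(1+u/\alpha)^{-H}du}.$$
The logarithmic derivative in $H$ is a weighted average of $\log(1+u/\alpha)$ over $[0,\tau]$ minus one over $[\tau,2\tau]$, so it is negative. Inverting the sample version and applying the delta method gives a $\sqrt n$-consistent, asymptotically normal estimator of $H$ for every $H>1$.

### 4.2 Limit laws under long memory

Let $\bar\psi(u)=\lim_NN^{-1}\sum_{j<N}\psi(u+j)$, which exists almost everywhere by the ergodic theorem. For $\omega\in(-\pi,\pi]$, let $w_\omega$ be the sum of $|\hat p_k|^2$ over all $k$ with $2\pi k/\tau\equiv\omega\pmod{2\pi}$. Put $W_b=\sum_\omega w_\omega^2\beta(\omega)^2$.

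**Theorem 4.**

1. *Let $1<H<2$ and $0<m_H:=\int|y|^{2H}\ell(dy)<\infty$. Then $n^{1/2-1/H}S_n(b)$ converges to the $H$-stable law with cumulant function*
$$c\,m_H\int_0^1\!\int_0^\infty\mathcal E\big(tz\bar\psi(u)\big)Hz^{-H-1}dz\,du .$$
2. *If $H=2$ and $0<\kappa_4<\infty$, then $S_n(b)/\sqrt{\log n}\xrightarrow{d}\mathrm N\big(0,c\kappa_4\int_0^1\bar\psi^2du\big)$.*
3. *If $H=3/2$ and $\ell=0$, then $S_n(b)/\sqrt{\log n}\xrightarrow{d}\mathrm N(0,16a^2c^2W_b)$.*
4. *If $1<H<3/2$ and $\ell=0$, then*
$$n^{H-3/2}S_n^*(b)\xrightarrow{d}\frac{ac}{H-1}\sum_\omega w_\omega\beta(\omega)\mathcal R_\omega .$$
*Here the $\mathcal R_\omega$ are i.i.d. centred Rosenblatt variables with $q$th cumulant $2^{q-1}(q-1)!\int_{[0,1]^q}\prod_{l=1}^q|s_l-s_{l+1}|^{1-H}ds$ for $q\ge2$, where $s_{q+1}=s_1$.*

The remaining Gaussian case, $\ell=0$ and $H>3/2$, is covered by Theorem 3. Joint convergence over lags follows from the Cramér–Wold device. Limits of the type in part 4 are known for Gaussian sequences with finitely many cycles; see Arcones (2000).

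## 5 Conclusion and outlook

On the $\sqrt n$ scale, Theorem 1 reduces the limit theory for finitely many sample autocovariances of a square-integrable MMAP to a deterministic computation. For periodic trawl processes, this yields explicit criteria and $\sqrt n$-inference under long memory.

We have not considered rates of convergence or a growing number of lags. We have also not determined the exact scale of those special contrasts which violate Theorem 3(c) but have a degenerate limit in Theorem 4.

## A Appendix

Constants $C$ do not depend on $n$. Let $T_n(\chi)$ be the $n\times n$ matrix with entries $\int e^{i(j-k)\lambda}\chi\,d\lambda$. Its operator norm is at most $\sup|\chi|$. Put $T=T_n(\beta)$, $\Gamma=T_n(\varphi)$, $P=I-n^{-1}\mathbf 1\mathbf 1^\top$ and $X=(X_1,\dots,X_n)^\top$, so that
$$n\sum_hb_h\hat\gamma_n(h)=X^\top PTPX .$$

### A.1 Separating the squared jumps

For $\xi\in L^2(\mathbb R^2)$, write $L(\xi)=\int\xi\,dL$. For $\zeta\in L^1(\mathbb R^2)$, write $J(\zeta)=\int y^2\zeta\,d(\mathcal N-\nu)$, so that $\mathbb E|J(\zeta)|\le2\kappa_2\|\zeta\|_1$. For $\xi,\zeta\in L^2$, define the symmetric bilinear form
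$$U(\xi,\zeta)=L(\xi)L(\zeta)-\kappa_2\langle\xi,\zeta\rangle-J(\xi\zeta).$$

**Lemma 1.** *The variable $U(\xi,\zeta)$ is centred and square integrable, and*
$$\mathbb E\,U(\xi,\zeta)U(\xi',\zeta')=\kappa_2^2\big(\langle\xi,\xi'\rangle\langle\zeta,\zeta'\rangle+\langle\xi,\zeta'\rangle\langle\zeta,\xi'\rangle\big).\tag{5}$$
*If $\Xi=L(\xi_0)+J(\zeta_0)$ with $\xi_0\in L^2$ and $\zeta_0\in L^1$, then*
$$\big|\mathbb E\,U(\xi,\zeta)e^{i\Xi}\big|\le\kappa_2\|\xi\|\|\zeta\|\big(1-|\mathbb Ee^{i\Xi}|^2\big).\tag{6}$$

*Proof.* The martingales $M_t=L(\xi\mathbb I_{s\le t})$ and $M_t'=L(\zeta\mathbb I_{s\le t})$ have total quadratic covariation $\kappa_2\langle\xi,\zeta\rangle+J(\xi\zeta)$. Integration by parts gives $U(\xi,\zeta)=\int M_-dM'+\int M'_-dM$, and Itô's isometry gives (5).

The joint characteristic function of $(L(\xi_0),J(\zeta_0))$ gives
$$\Phi:=\mathbb Ee^{i\Xi}=\exp\Big\{-\frac a2\|\xi_0\|^2+\int\mathcal E(y\xi_0+y^2\zeta_0)\,d\nu\Big\}.\tag{7}$$
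Let $\chi=e^{i(y\xi_0+y^2\zeta_0)}-1$ and $\delta=a\|\xi_0\|^2+\int|\chi|^2d\nu$, so that $|\Phi|^2=e^{-\delta}$. Put $A(\xi)=ia\langle\xi_0,\xi\rangle+\int y\xi\chi\,d\nu$. Differentiating (7) with respect to $\xi_0$ and $\zeta_0$ yields
$$\mathbb EL(\xi)L(\zeta)e^{i\Xi}=\Phi\Big(A(\xi)A(\zeta)+\kappa_2\langle\xi,\zeta\rangle+\int y^2\xi\zeta\chi\,d\nu\Big),\qquad\mathbb EJ(\xi\zeta)e^{i\Xi}=\Phi\int y^2\xi\zeta\chi\,d\nu .$$
Hence $\mathbb EU(\xi,\zeta)e^{i\Xi}=\Phi A(\xi)A(\zeta)$. Now use $|A(\xi)|^2\le\kappa_2\|\xi\|^2\delta$ and $\delta e^{-\delta/2}\le1-e^{-\delta}$. ∎

For kernels $f',f''\in L^2$, put $U_n(f',f'')=\sum_{j,k=1}^nT_{jk}U(f'_j,f''_k)$, and let $U_n=U_n(f,f)$. This differs from $\sum_{j=1}^n\sum_hb_hU(f_j,f_{j+h})$ by a bounded number of terms. Therefore
$$\sqrt nS_n^*(b)=J(D_n)+U_n+O_{L^2}(1).\tag{8}$$
The vector $T\mathbf 1-\beta(0)\mathbf 1$ has at most $2m$ non-zero entries, all bounded. Expanding $X^\top PTPX$ thus gives
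$$\sqrt nS_n(b)=\sqrt nS_n^*(b)-n\beta(0)\bar X_n^2+O_{L^1}(1).\tag{9}$$
Let $\varphi',\varphi''$ be the spectral densities associated with $f',f''$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb EU_n(f',f'')^2\le2\operatorname{tr}\big(T\,T_n(\varphi')\,T\,T_n(\varphi'')\big),\tag{10}$$
with equality if $f'=f''$.

The matrices $T\Gamma$ and $T_n(\beta\varphi)$ agree outside $2m$ rows. In Hilbert–Schmidt norm,
$$\|T\Gamma-T_n(\beta\varphi)\|_{HS}^2\le C\sum_{|j|\le n+m}\gamma(j)^2=o(n),\tag{11}$$
because $\gamma(j)\to0$. The same applies to $\varphi'$ and $\varphi''$. If $\beta\varphi',\beta\varphi''\in L^2$, then $T_n(\beta\varphi')$ and $T_n(\beta\varphi'')$ have Hilbert–Schmidt norm $O(\sqrt n)$. By (11) and Parseval's identity,
$$n^{-1}\operatorname{tr}\big(T\,T_n(\varphi')\,T\,T_n(\varphi'')\big)\to\int\beta^2\varphi'\varphi''\,d\lambda .\tag{12}$$

### A.2 Proof of Theorem 1 when $\sigma_b<\infty$

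By (10) and (12), $\mathbb EU_n^2/n\to\sigma_b^2$. We first approximate $U_n$ by a sum of independent blocks.

**Lemma 2.** *For each $\varepsilon>0$, there are $M\in\mathbb N$ and a finite linear combination $Z_1$ of variables $U(\xi,\zeta)$, with $\xi,\zeta$ supported in $\mathbb R\times(0,M]$, such that*
$$\limsup_n\ n^{-1/2}\Big\|U_n-\sum_{l\le n/M}Z_l\Big\|\le\varepsilon .$$
*Here $Z_l$ is the translate of $Z_1$ by $(l-1)M$ in time.*

*Proof.* Since $\sigma_b<\infty$, we have $F\in L^4(\beta^2d\lambda;\mathbb H)$. Choose an $\mathbb H$-valued trigonometric polynomial $F'$ close to $F$ in this space. Replacing it by $\frac12(F'(\lambda)+\overline{F'(-\lambda)})$ does not increase the distance and makes its coefficients real. It then corresponds to a real kernel $f'\in L^2$ which vanishes for $|t|>R$, for some integer $R$.

We have $U_n-U_n(f',f')=U_n(f-f',f+f')$. By (10) and (12),
$$\limsup_n n^{-1}\mathbb E\big(U_n-U_n(f',f')\big)^2\le2\kappa_2^2\int\beta^2\|F-F'\|_{\mathbb H}^2\|F+F'\|_{\mathbb H}^2\,d\lambda .$$
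By the Cauchy–Schwarz inequality, we can choose $F'$ so that this is below $\varepsilon^2/4$.

Up to $O_{L^2}(1)$, $U_n(f',f')$ equals $\sum_{j\le n}V_j$, where $V_j=\sum_hb_hU(f'_j,f'_{j+h})$. These variables are stationary, centred and $(2R+m)$-dependent. Take $Z_1=\sum_{j=R+1}^{M-R-m}V_j$. The blocks omit at most $(2R+m)n/M+M$ of the $V_j$. The variance of the omitted sum is at most this number times a constant independent of $M$. Choosing $M$ large completes the proof. ∎

**Lemma 3.** *With $Z_l$ as in Lemma 2 and $s^2=\mathbb EZ_1^2/M$,*
$$\sup_\Xi\Big|\mathbb E\exp\Big(i\Xi+\frac i{\sqrt n}\sum_{l\le n/M}Z_l\Big)-e^{-s^2/2}\,\mathbb Ee^{i\Xi}\Big|\to0,$$
*where the supremum is over all $\Xi=L(\xi_0)+J(\zeta_0)$ with $\xi_0\in L^2$, $\zeta_0\in L^1$.*

*Proof.* Write $\Xi=\Xi_0+\sum_{1\le l\le n/M}\Xi_l$, where $\Xi_l$ is the part of the integrals over $\mathbb R\times((l-1)M,lM]$. The pairs $(Z_l,\Xi_l)$ and the remainder $\Xi_0$ are independent. Put
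$$\Phi_l=\mathbb Ee^{i\Xi_l},\qquad q_l=1-|\Phi_l|^2,\qquad\alpha_n=\mathbb Ee^{iZ_1/\sqrt n}.$$
Since $\mathbb EZ_l=0$,
$$r_l:=\mathbb Ee^{iZ_l/\sqrt n+i\Xi_l}-\alpha_n\Phi_l=\frac i{\sqrt n}\mathbb EZ_le^{i\Xi_l}+\mathbb E\Big[\mathcal E\Big(\frac{Z_l}{\sqrt n}\Big)(e^{i\Xi_l}-\Phi_l)\Big].$$
By (6), the first term is at most $Cq_l/\sqrt n$ in modulus. For the second, note that $\mathbb E|e^{i\Xi_l}-\Phi_l|^2=q_l$ and
$$n\,\mathbb E|\mathcal E(Z_1/\sqrt n)|^2\le\mathbb E\min(4Z_1^2,Z_1^4/n)\to0 .$$
The Cauchy–Schwarz inequality and $2\sqrt{q_l/n}\le n^{-1}+q_l$ now give
$$|r_l|\le\varepsilon_n(n^{-1}+q_l),$$
where $\varepsilon_n\to0$ does not depend on $l$ or $\Xi$.

We have $|\Phi_l|\le1-q_l/2$. Once $\varepsilon_n\le1/4$, it follows that $|\Phi_l|+|r_l|\le e^{1/n-q_l/4}$. With $Q=\sum_lq_l$, telescoping gives
$$\Big|\prod_l(\alpha_n\Phi_l+r_l)-\prod_l\alpha_n\Phi_l\Big|\le\sum_l|r_l|\prod_{j\ne l}(|\Phi_j|+|r_j|)\le\varepsilon_n(1+Q)e^{5/4-Q/4}\le C\varepsilon_n .$$
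This bound is uniform in $Q$. Multiply by $\mathbb Ee^{i\Xi_0}$ and use $\alpha_n^{\lfloor n/M\rfloor}\to e^{-s^2/2}$. ∎

Next, the mean correction in (9) is negligible. This is clear if $\beta(0)=0$. Otherwise, $\varphi$ is square integrable near zero. The Fejér kernel $K_n$ satisfies $\|K_n\|\le\sqrt n$, so for small $\delta>0$,
$$n\mathbb E\bar X_n^2=\int K_n\varphi\,d\lambda\le\sqrt n\,\|\varphi\mathbb I_{[-\delta,\delta]}\|+\frac C{n\delta^2}.$$
Letting $n\to\infty$ and then $\delta\to0$ gives $n\mathbb E\bar X_n^2=o(\sqrt n)$.

By (8) and (9), for both $S_n$ and $S_n^*$,
$$\theta\sqrt n\bar X_n+S_n(b)=\frac{\theta L(B_n)+J(D_n)}{\sqrt n}+\frac{U_n}{\sqrt n}+o_P(1).$$
Apply Lemmas 2 and 3 with $\Xi$ equal to the first term on the right. The triangle inequality gives $|s-\sigma_b|\le\varepsilon$. Letting $\varepsilon\to0$ and using (7) proves (2). ∎

### A.3 Proof of Theorem 1 when $\sigma_b=\infty$

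Up to $o_P(1)$, the statistic is $\mathcal Q(X)$, where $\mathcal Q(z)$ is $n^{-1/2}z^\top A_nz$ plus an affine function of $z$. Here $A_n=PTP$ for $S_n$, and $A_n=T$ for $S_n^*$. We show that $\mathbb Ee^{i\mathcal Q(X)}\to0$.

*Step 1: Symmetrisation.* Let $X^1,X^2,X^3$ be independent centred MMAPs with kernel $f$ and characteristics $(a/2,\ell/2)$. Then $X\overset d=X^1+X^2$, and $W=X^1-X^3$ is a centred ergodic sequence with spectral density $\varphi$. Put $\mathbf v_n=2n^{-1/2}A_n(W_1,\dots,W_n)^\top$. Conditioning on $X^2$ and applying Jensen's inequality,
$$|\mathbb Ee^{i\mathcal Q(X)}|^2\le\mathbb Ee^{i\mathcal Q(X^1+X^2)-i\mathcal Q(X^3+X^2)}=\mathbb Ee^{i\mathcal Q(X^1)-i\mathcal Q(X^3)+i\mathbf v_n^\top X^2}\le\mathbb Ee^{-\Psi(\mathbf v_n)/2}.$$
In the last step we integrated over $X^2$ first. With $f_{\mathbf v}=\sum_{j=1}^n\mathrm v_jf_j$, the exponent is
$$\Psi(\mathbf v)=\frac a2\|f_{\mathbf v}\|^2+\int\big(1-\cos(yf_{\mathbf v})\big)\,d\nu .$$
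It suffices to prove that $\Psi(\mathbf v_n)\to\infty$ in probability.

*Step 2: The vector $\mathbf v_n$.* The sequence $\widetilde W_j=\frac12\sum_hb_h(W_{j+h}+W_{j-h})$ is centred and ergodic, with spectral density $\beta^2\varphi$. The vector $T(W_j)_{j\le n}$ agrees with $(\widetilde W_j)_{j\le n}$ outside $2m$ coordinates, where the difference is $O_P(1)$. The sample means of $W$ and $\widetilde W$ tend to zero. Hence, in Euclidean norm,
$$\big|\mathbf v_n-2n^{-1/2}(\widetilde W_j)_{j\le n}\big|_2\xrightarrow{P}0 .$$
As $\mathbb E\widetilde W_0^2<\infty$, we obtain
$$|\mathbf v_n|_2=O_P(1),\qquad|\mathbf v_n|_\infty\xrightarrow{P}0.\tag{13}$$
Moreover, for every bounded, even, measurable $\chi$,
$$\mathbf v_n^\top T_n(\chi)\mathbf v_n\xrightarrow{P}4\int\chi\beta^2\varphi\,d\lambda.\tag{14}$$
Indeed, the left side is $4\int\chi I_n\,d\lambda+o_P(1)$, where $I_n$ is the periodogram of $\widetilde W$. For trigonometric polynomials, (14) is the ergodic theorem. In general, $\mathbb EI_n\to\beta^2\varphi$ in $L^1$ by Fejér's theorem, so
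$$\mathbb E\int|\chi-\chi'|I_n\,d\lambda\to\int|\chi-\chi'|\beta^2\varphi\,d\lambda .$$
The limit is arbitrarily small for a suitable trigonometric polynomial $\chi'$.

*Step 3: A lower bound for $\Psi$.* Let $e_R(x,u)=\sum_{|j|>R}f(x,u+j)^2$. By Egorov's theorem, there are increasing sets $\mathcal A_K$ which exhaust $\mathbb R\times[0,1)$ up to a null set, and on each of which $G_0$ is bounded and $e_R\to0$ uniformly. For $k\in\mathbb Z$,
$$|f_{\mathbf v}(x,k-u)|\le|\mathbf v|_\infty\sqrt{(2R+1)G_0(x,u)}+|\mathbf v|_2\sqrt{e_R(x,u)} .$$
Fix $K$. By (13), with probability tending to one, $|yf_{\mathbf v_n}(x,k-u)|\le1$ simultaneously for all $|y|\le K$, $(x,u)\in\mathcal A_K$ and $k\in\mathbb Z$. Define
$$\varphi_K(\lambda)=\Big(a+\int_{|y|\le K}y^2\ell(dy)\Big)\|F(\lambda)\mathbb I_{\mathcal A_K}\|_{\mathbb H}^2 .$$
Since $1-\cos z\ge z^2/4$ for $|z|\le1$, on that event
$$\Psi(\mathbf v_n)\ge\tfrac14\mathbf v_n^\top T_n(\varphi_K)\mathbf v_n\ge\tfrac14\mathbf v_n^\top T_n(\varphi_K\wedge K)\mathbf v_n .$$
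By (14), the right side converges in probability to $\int(\varphi_K\wedge K)\beta^2\varphi\,d\lambda$. As $K\to\infty$, this increases to $\sigma_b^2/2=\infty$. ∎

### A.4 Proofs of the remaining results of Section 3

*Proof of Theorem 2.* Applying Theorem 1 with $\theta=0$ and the contrast $tb$, $t\ne0$, gives
$$\mathbb Ee^{itS_n(b)}=e^{-t^2\sigma_b^2/2}\,\mathbb Ee^{itJ(D_n)/\sqrt n}+o(1).\tag{15}$$

1. For $0<\vartheta<1$ and almost every $(x,u)$, we have $D_n(x,\lceil\vartheta n\rceil-u)\to G_b(x,u)$. Restrict the integral below to $s\in(0,n]$ and write $s=\lceil\vartheta n\rceil-u$. Fatou's lemma gives
$$\liminf_n\int\Big(1-\cos\frac{ty^2D_n}{\sqrt n}\Big)d\nu\ge\frac{t^2}2\kappa_4\|G_b\|^2 .$$
This proves the bound. By (15), any limit law is a weak limit of infinitely divisible laws, and hence infinitely divisible. If $\Phi$ is its characteristic function, its Gaussian variance is $\lim_{t\to\infty}-2t^{-2}\log|\Phi(t)|\ge v(b)$.

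2. By part 1, $\sigma_b<\infty$ is necessary. The main term in (15) then has the characteristic triplet $(-\int_{|z|>1}z\,\Pi_n(dz),\sigma_b^2,\Pi_n)$. Infinitely divisible laws with triplets $(c_n,a_n,\Pi_n)$ converge to $\mathrm N(0,V)$ if and only if $c_n\to0$, $\Pi_n(|z|>\varepsilon)\to0$ for all $\varepsilon>0$, and $a_n+\int_{|z|\le1}z^2\Pi_n(dz)\to V$; see Kallenberg (2002, Theorem 15.14). This is (3).

3. If $\ell=0$, then $J=0$. Otherwise, $\mathbb EJ(D_n-D_n^\circ)^2=\kappa_4\|D_n-D_n^\circ\|^2=o(n)$, and $J(D_n^\circ)$ is a sum of $n$ centred i.i.d. variables with variance $\kappa_4\|G_b\|^2$. Now use (15). ∎

*Proof of Corollary 1.* Necessity is Theorem 2(1) with $b=(1,0,\dots,0)$. For sufficiency, note that $\sum_j|\eta(x,u+j)|\le|b|_1G_0(x,u)$. Hence $v(b)<\infty$, and only the case $\ell\ne0$ needs further argument. In that case $\kappa_4<\infty$ and $G_0\in L^2$. The linear map
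$$(\eta_j)\mapsto n^{-1/2}\Big(\sum_{j=1-k}^{n-k}\eta_j-\mathbb I\{1\le k\le n\}\sum_j\eta_j\Big)_{k\in\mathbb Z}$$
from summable to square-summable sequences has norm at most $2$. It tends to zero on each unit vector, hence on every summable sequence. Dominated convergence in $(x,u)$ gives $\|D_n-D_n^\circ\|^2=o(n)$. Apply Theorem 2(3) and the Cramér–Wold device. ∎

*Proof of Proposition 1.* For a point $x$ of type $k$, the sequence $\eta(x,u+j)$ equals $1$ at $j=3i$ and $-1$ at $j=d_k+3i$, for $0\le i<k$, and vanishes elsewhere. The values of $D_n$ are its sums over windows of length $n$. By reflection, $\Pi_n$ is symmetric.

Replace the sequence by the one with value $k$ at $0$ and $-k$ at $d_k$. The new window sums have modulus $k$ for $2\min(n,d_k)$ windows and vanish otherwise. The replacement changes at most $12k$ window sums, all of modulus at most $k$. Since $\sum_kk\pi_k\min(1,k^2/n)\to0$,
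$$\log\mathbb Ee^{itJ(D_n)/\sqrt n}=-2\sum_k\pi_k\min(n,d_k)\Big(1-\cos\frac{tk}{\sqrt n}\Big)+o(1).$$

In case 1, the sum tends to zero by dominated convergence, while $\|G_0\|^2=16\sum k^2\pi_k=\infty$. In case 2, it is a Riemann sum in $z=k/\sqrt n$ for the stated integral. In case 3, the range $n^{1/4}<k\le\sqrt n/|t|$ contributes at least a positive multiple of $\log n$.

In case 4, fix $\varepsilon>0$. The ranges $k\le n^{1/4}$ and $k>\varepsilon\sqrt n$ contribute $O(1/\log n)$. The middle range contributes
$$-t^2\big(1+O(\varepsilon^2)\big)\sum_{n^{1/4}<k\le\varepsilon\sqrt n}\frac1{k\log k},$$
and the last sum tends to $\log2$. Let $\varepsilon\to0$. All four claims follow from (15). ∎

### A.5 Proofs for periodic trawl processes

For $0<x<g(0)$, put $N=N(x)=\lceil g^{-1}(x)\rceil$. Then $\operatorname{Leb}(N>j)=g(j)$ for $j=0,1,\dots$. All $x$-integrals below are over $(0,g(0))$.

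For $u\in[0,1)$, the bounded sequence $\eta(x,u+j)$ vanishes unless $0\le j<N$, and it equals $\psi(u+j)$ for $0\le j<N-m-1$. Thus, uniformly over intervals $I\subset\mathbb Z$,
$$\sum_{j\in I}\eta(x,u+j)=\sum_{j\in I\cap[0,N)}\psi(u+j)+O(1).\tag{16}$$
We also record the structure of $(D_n-D_n^\circ)(x,k-u)$ as $k$ varies:

**(E)** It vanishes for $k>n$. It is non-zero for at most $N$ values $k\le0$, where it is a sum (16) with $|I|=n$. It is non-zero for at most $n\wedge N$ values $1\le k\le n$, where it is minus a sum (16).

*Proof of Theorem 3.*

*Step 1: $\sigma_b<\infty$ if and only if (C1) holds.* For $j\ge0$,
$$\gamma(j)=\kappa_2\int_0^\infty p(u)p(u+j)g(u+j)\,du .$$
The periodic function $p(\cdot)p(\cdot+j)$ has mean $\sum_\omega w_\omega e^{ij\omega}$. After this mean is subtracted, its primitive is bounded uniformly in $j$. Since $g$ is monotone, integration by parts shows that replacing the function by its mean changes $\gamma(j)$ by $O(g(j))$. Hence
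$$\gamma_b(j)=\kappa_2R_b(j)\int_j^\infty g(t)\,dt+O(j^{-H}),\qquad R_b(j)=\sum_\omega w_\omega\beta(\omega)e^{ij\omega}.\tag{17}$$
The series converges absolutely, so $n^{-1}\sum_{j\le n}R_b(j)^2\to W_b$.

The second alternative in (C1) says precisely that $W_b=0$. In that case $R_b=0$, and $\gamma_b$ is square summable. If $W_b>0$, then $\sum_{n<j\le2n}\gamma_b(j)^2\asymp n^{3-2H}$, so $\sigma_b<\infty$ exactly when $H>3/2$.

*Step 2: $G_b\ne0$, and $G_b\in L^2$ if and only if (4) holds.* Let $h_0$ be the least index with $b_{h_0}\ne0$. On the set $\{u+h_0<g^{-1}(x)<u+h_0+1\}$, which has positive measure, $G_b=b_{h_0}p(u)p(u+h_0)$. Thus $G_b\ne0$.

Put $\Lambda(t)=1+\sum_k|\hat\psi_k|^2\min(t,t_k)^2$. Parseval's identity gives
$$\frac1\tau\int_0^\tau\Big|\sum_{j<r}\psi(u+j)\Big|^2du=\sum_k|\hat\psi_k|^2\Big|\sum_{j<r}e^{2\pi ijk/\tau}\Big|^2,$$
where $j$ runs from $0$ to $r-1$. The geometric sum has modulus at most $\min(r,t_k)$, and at least $2r/\pi$ if $r\le t_k/2$. By (16),
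$$\int_0^1\Big|\sum_{j\in I}\eta(x,u+j)\Big|^2du\le C\Lambda(|I|\wedge N).\tag{18}$$
Shifting $u$ by a bounded integer changes $\sum_{j<N}\psi(u+j)$ by $O(1)$. Therefore we also have
$$\sum_k|\hat\psi_k|^2N^2\,\mathbb I\{N\le t_k/2\}\le C\Big(1+\int_0^1G_b(x,u)^2du\Big).\tag{19}$$
Assumption 2 implies, uniformly in $t\in[2,\infty]$, that
$$\int\min(N,t)^2dx\asymp\int_{N\le t/2}N^2dx\asymp\int_1^ts^{1-H}ds .$$
Integrating (18) and (19) over $x$ shows that $G_b\in L^2$, condition (4), and $\int\Lambda(N)\,dx<\infty$ are equivalent.

*Step 3: The boundary terms.* Assume (4). By (E) and (18),
$$\frac{\|D_n-D_n^\circ\|^2}n\le C\int\min\Big(1,\frac Nn\Big)\Lambda(N)\,dx+\frac{C\Lambda(n)}n\int_{N>n}N\,dx .$$
The first term tends to zero by dominated convergence. Since $H>1$, the second is at most $Cg(n)\Lambda(n)\le C\int_{N>n}\Lambda(N)\,dx$, which also tends to zero.

Steps 1 and 2 show that (c) is equivalent to $v(b)<\infty$. Theorem 2(1) therefore gives (b)⇒(c). Step 3 and Theorem 2(3) give (c)⇒(a), and (a)⇒(b) is trivial.

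Finally, the second alternative in (C1) means that $\sum_hb_h(p(t+h)+p(t-h))=0$ almost everywhere. Then
$$2\psi(t)=\sum_hb_h\big(p(t)p(t+h)-p(t-h)p(t)\big).$$
The sums in (16) telescope, so $G_b$ is bounded. By Step 2, (4) holds. ∎

*Proof of Theorem 4.* By (17) with $b=(1,0,\dots,0)$, $\gamma(j)=O(j^{1-H})$. Hence (10) gives
$$\mathbb EU_n^2\le Cn\sum_{|j|<n}\gamma(j)^2=O(n\log n+n^{4-2H}),$$
and this is $O(n)$ if $H=2$. By (E), $\|D_n-D_n^\circ\|_1\le C\int N(N\wedge n)\,dx$. Both this integral and $n\mathbb E\bar X_n^2$ are $O(n^{2-H})$ for $H<2$, and $O(\log n)$ for $H=2$.

In part 1 put $a_n=n^{1/H}$, and in part 2 put $a_n=\sqrt{n\log n}$. Since $2-H<1/H$, equations (8) and (9) give $\sqrt nS_n(b)=J(D_n^\circ)+o_P(a_n)$. The cumulant function of $J(D_n^\circ)/a_n$ is
$$n\iiint\mathcal E\big(ty^2G_b(x,u)/a_n\big)\,dx\,du\,\ell(dy).\tag{20}$$
By (16), $|G_b|\le CN\le Cx^{-1/H}$. Also, for almost every $u$, $G_b(x,u)(x/c)^{1/H}\to\bar\psi(u)$ as $x\downarrow0$. Recall that $|\mathcal E(z)|\le2\min(|z|,z^2)$.

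1. Substitute $x=x'/n$ in (20). The integrand converges to $\mathcal E(ty^2(c/x')^{1/H}\bar\psi(u))$. It is dominated by $C\min(y^2x'^{-1/H},y^4x'^{-2/H})$, whose $x'$-integral is $C|y|^{2H}$. Apply dominated convergence and substitute $z=y^2(c/x')^{1/H}$.

2. Fix $y$, $u$ and $\varepsilon>0$. The region $N>\varepsilon a_n$ contributes $O(n/a_n^2)=o(1)$ to $n$ times the $x$-integral in (20). On its complement, $\mathcal E(z)=-\frac12z^2(1+O(\varepsilon))$, and
$$\int_{N\le\varepsilon a_n}G_b^2\,dx=\big(\bar\psi(u)^2+o(1)\big)c\log n .$$
So $n$ times the $x$-integral tends to $-\frac12t^2y^4c\,\bar\psi(u)^2$. It is bounded in modulus by $Cy^4\log(2+a_n/y^2)/\log n\le C(y^2+y^4)$, and dominated convergence applies.

3. The mean correction in (9) is $O_{L^1}(\sqrt n)$, so it suffices to consider the Gaussian quadratic form $X^\top TX$. By (11) and (17), its variance is
$$2\operatorname{tr}(T\Gamma)^2=\big(16a^2c^2W_b+o(1)\big)n\log n .$$
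After centring, it is a weighted sum of independent centred $\chi_1^2$ variables. The weights are the eigenvalues of $T\Gamma$, which are bounded by $C\sum_{|j|<n}|\gamma(j)|=O(\sqrt n)$. Lindeberg's theorem gives the claim.

4. For $q\ge2$, the $q$th cumulant of $X^\top TX$ is $2^{q-1}(q-1)!\operatorname{tr}(T\Gamma)^q$. Let $k_\varepsilon(s)=\max(|s|,\varepsilon)^{1-H}$, and let $M_{n,\varepsilon}$ have entries $n^{-1}R_b(j-l)k_\varepsilon((j-l)/n)$. Since $H<3/2$, (11) and (17) give
$$\lim_{\varepsilon\to0}\limsup_n\Big\|n^{H-2}T\Gamma-\frac{ac}{H-1}M_{n,\varepsilon}\Big\|_{HS}=0 .$$
Expand $\operatorname{tr}M_{n,\varepsilon}^q$ using the series for $R_b$. As $k_\varepsilon$ is Lipschitz, summation by parts shows that a term with frequencies $\omega_1,\dots,\omega_q$ vanishes in the limit unless they are all equal. Therefore
$$\operatorname{tr}M_{n,\varepsilon}^q\to\sum_\omega\big(w_\omega\beta(\omega)\big)^q\int_{[0,1]^q}\prod_lk_\varepsilon(s_l-s_{l+1})\,ds .$$
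The trace of a $q$th power is Lipschitz on bounded sets in Hilbert–Schmidt norm, so we may let $\varepsilon\to0$. This gives the cumulants of the stated limit. That limit lies in the second Wiener chaos and is determined by its moments. ∎
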